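\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bV}{\mathbf V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
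\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Closed-loop Equilibria for Nonconvex Forward-Backward Stochastic Linear Quadratic Problems under a Drift-to-Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equilibrium Riccati equation of a time-inconsistent linear quadratic problem for a decoupled forward-backward stochastic system of arbitrary dimension, with bounded deterministic coefficients and continuous weights. The weight $G_2$ on the initial value of the backward state may be indefinite. Let $\kappa$ be the largest ratio of the drift to the noise that the control produces in a linear functional of the forward state. Suppose that the other weights are nonnegative and the instantaneous control weight is positive definite. We prove that the equation is uniquely solvable, and that there is a unique closed-loop equilibrium strategy, if $\int_0^T|G_2^-|\kappa^2dt<\infty$. No Lipschitz or monotonicity condition on the weights is needed, and the sign conditions can be relaxed to a coercivity inequality. When $G_2$ and the control coefficients of the forward equation are constant, the integral condition is also necessary for an equilibrium to exist for all choices of the remaining data. This determines which of these coefficients allow a multidimensional version of the scalar existence theorem of L\"u and Ma.
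\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 93E20, 49N10.

\medskip
\noindent{\bf Key Words.} time-inconsistency, forward-backward stochastic differential equation, equilibrium Riccati equation, nonconvex cost.

\section{Introduction}

Fix $T>0$ and positive integers $n,m,k,d$. Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space, with augmented natural filtration $\{\cF_t\}_{t\ge0}$, and put $\E_t=\E(\cdot\,|\,\cF_t)$. We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The negative part of a symmetric matrix $G$ is $G^-$. Sums over $j$ run from $1$ to $d$. The space of square integrable, progressively measurable, $\R^k$-valued processes on $[t,T]$ is denoted by $\cU[t,T]$.

Given $t\in[0,T)$, $x\in L^2_{\cF_t}(\Omega;\R^n)$ and $u\in\cU[t,T]$, the state solves, on $[t,T]$,
\begin{equation}\label{state}
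\begin{cases}
dX=(AX+Bu)ds+\sum_j(C_jX+D_ju)dW_j,\\[2pt]
dY=-\big(\wh AX+\wh Bu+\wh CY+\sum_j\wh D_jZ_j\big)ds+\sum_jZ_jdW_j,\\[2pt]
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $Y$ and the $Z_j$ take values in $\R^m$, $H\in\R^{m\times n}$, and the other coefficients are bounded measurable deterministic matrix functions. The cost is
\begin{equation}\label{cost}
\begin{aligned}
\cJ(t,x;u)=\frac12\E_t\Big[&\int_t^T\Big(\ip{Q(s,t)X}{X}+\ip{R(s,t)u}{u}+\ip{M(s,t)Y}{Y}+\sum_j\ip{N(s,t)Z_j}{Z_j}\Big)ds\\
&+\ip{G_1(t)X(T)}{X(T)}+\ip{G_2(t)Y(t)}{Y(t)}\Big].
\end{aligned}
\end{equation}
The weights are deterministic and symmetric. Except in Example \ref{ex2}, they are continuous on $[0,T]^2$ or $[0,T]$. As in \cite{LM}, where $d=1$, the control problem \eqref{state}--\eqref{cost} is called {\bf Problem (TI-FBSLQ)}. It is time-inconsistent, and we use the solution concept of that paper.

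\begin{definition}\label{def}
A function $\Th\in L^2(0,T;\R^{k\times n})$ is a closed-loop equilibrium strategy if, for all $t\in[0,T)$, $x\in L^2_{\cF_t}(\Omega;\R^n)$, $v\in L^2_{\cF_t}(\Omega;\R^k)$ and all positive sequences $\e_i\to0$,
$$
\liminf_{i\to\infty}\frac{\cJ(t,x;u^{\e_i})-\cJ(t,x;u^0)}{\e_i}\ge0\quad\text{a.s.},
$$
where $u^\e$ is the control generated in \eqref{state} by the rule $u=\Th X+\chi_{[t,t+\e)}v$.
\end{definition}

Put $A_\Th=A+B\Th$, $C_{j,\Th}=C_j+D_j\Th$ and $\wh A_\Th=\wh A+\wh B\Th$. We often suppress the running time $s$. Each square integrable $\Th$ determines continuous functions $P(s;t)$ and $\Pi(s)$, for $s,t\in[0,T]$, through
\begin{equation}\label{ere1}
\begin{cases}
\partial_sP+PA_\Th+A_\Th^\top P+\sum_jC_{j,\Th}^\top S(s;t)C_{j,\Th}+Q(s,t)+\Th^\top R(s,t)\Th+\Pi^\top M(s,t)\Pi=0,\\[2pt]
\Pi'+\Pi A_\Th+\wh A_\Th+\wh C\Pi+\sum_j\wh D_j\Pi C_{j,\Th}=0,\\[2pt]
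P(T;t)=G_1(t),\qquad\Pi(T)=H.
\end{cases}
\end{equation}
Here and below,
\begin{align*}
S(s;t)&=P(s;t)+\Pi^\top N(s,t)\Pi,\qquad V(s;t)=P(s;t)+\Pi^\top G_2(t)\Pi,\\
\cR(s;t)&=R(s,t)+\sum_jD_j^\top S(s;t)D_j,\\
\cS(s;t)&=B^\top V(s;t)+\sum_jD_j^\top S(s;t)C_j+\Big(\wh B+\sum_j\wh D_j\Pi D_j\Big)^\top G_2(t)\Pi.
\end{align*}
The \emph{equilibrium Riccati equation} consists of \eqref{ere1}, the requirement $\Th\in L^2$, and
\begin{equation}\label{ere2}
\cR(t;t)\ge0,\qquad\cR(t;t)\Th(t)+\cS(t;t)=0\qquad\text{for a.e. }t.
\end{equation}
In the notation of \cite{LM}, $P=P_1+P_3$ and $\Pi=P_2$. The generalized equilibrium Riccati equation of that paper is obtained by solving \eqref{ere2} with a pseudoinverse and a free parameter $\theta_0$. The parameter drops out when $\cR(t;t)$ is invertible.

Our results involve the \emph{drift-to-noise ratio}
\begin{equation}\label{kappa}
\kappa(t)=\inf\Big\{c\ge0:\ \ip{p}{B(t)v}^2\le c^2\sum_j\ip{p}{D_j(t)v}^2\ \text{ for all }p\in\R^n,\ v\in\R^k\Big\},
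\end{equation}
with $\inf\emptyset=\infty$. It is measurable, since rational $p$ and $v$ suffice. In financial language, it is the largest Sharpe ratio that the control can produce in a linear functional $\ip pX$ of the state.

\begin{assumption}\label{H1}
There are constants $\delta,h>0$, $\mu\ge0$ and a continuous function $\gamma:[0,T]\to[0,\infty)$ with the following properties.

{\rm(i)} For all $t\in[0,T)$, $x\in\R^n$ and $u\in\cU[t,T]$,
\begin{equation}\label{coer}
\E\big[2\cJ(t,x;u)+\gamma(t)|Y(t)|^2\big]\ge\delta\,\E\int_t^{(t+h)\wedge T}|u|^2ds-\mu|x|^2.
\end{equation}

{\rm(ii)} If $t\in[0,T)$ and $\gamma(t)>0$, then $\kappa\in L^2(t,t')$ for some $t'\in(t,T]$.
\end{assumption}

The first theorem gives existence and uniqueness in all dimensions.

\begin{theorem}\label{th1}
Under Assumption \ref{H1}, the equation \eqref{ere1}--\eqref{ere2} has exactly one solution $(P,\Pi,\Th)$ on $[0,T]$, and $\cR(t;t)\ge\delta I$ for a.e. $t$. The function
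$$
\Th(t)=-\cR(t;t)^{-1}\cS(t;t)
$$
is essentially bounded and is the unique closed-loop equilibrium strategy of Problem (TI-FBSLQ).
\end{theorem}

The following sign conditions, which leave $G_2$ free, are an easy way to obtain \eqref{coer}.

\begin{assumption}\label{H2}
For $0\le t\le s\le T$, the matrices $Q(s,t)$, $R(s,t)$, $M(s,t)$, $N(s,t)$ and $G_1(t)$ are positive semidefinite, and $R(t,t)$ is positive definite.
\end{assumption}

Indeed, continuity then gives $\delta,h>0$ such that $R(s,t)\ge\delta I$ for $0\le s-t\le h$. Hence \eqref{coer} holds with $\mu=0$ and $\gamma=|G_2^-|$, and we obtain the next statement.

\begin{corollary}\label{cor1}
The conclusions of Theorem \ref{th1} hold under Assumption \ref{H2} if
\begin{equation}\label{int}
\int_0^T|G_2(t)^-|\,\kappa(t)^2dt<\infty\qquad(\text{with }0\cdot\infty=0).
\end{equation}
\end{corollary}

\begin{remark}\label{rm1}
Corollary \ref{cor1} contains the two global existence and uniqueness results for this problem that we know of.

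L\"u and Ma \cite[Theorem 1.2]{LM} allow $G_2$ to have any sign. They assume $n=m=k=d=1$, $D_1^2\ge\delta$, $N(t,t)\ge\delta$, and Lipschitz dependence of the weights on $t$. In that case $\kappa$ is bounded. (Nonnegativity of $R$ and $N$ off the diagonal is not listed in their hypothesis, but it is used in the first step of their proof.)

L\"u, Ma and Wang \cite[Theorem 1.1]{LMW} allow any $n,m,k$. In addition to Assumption \ref{H2}, they require $R\ge\delta I$, $G_2\ge\delta I$, and that all six weights be nondecreasing in $t$. In that case $G_2^-=0$.
\end{remark}

\begin{remark}
Assumption \ref{H1} prescribes no sign for any single weight. By the estimate \eqref{std} below and Young's inequality, part (i) holds as soon as the left side of \eqref{coer} at $x=0$ is at least $2\delta\,\E\int_t^T|u|^2ds$ for all $t$ and $u$. Thus problems that are uniformly convex, uniformly in $t$, are covered with $\gamma=0$. If $\kappa\in L^2(0,T)$, the weight $G_2$ of such a problem may then be replaced by any continuous symmetric function. The equilibrium persists even when this makes $\inf_u\cJ(0,x;u)=-\infty$.
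\end{remark}

\begin{remark}
Corollary \ref{cor1} covers $G_2=0$. It therefore conflicts with Example 1.1 in the arXiv version of \cite{LMW}, which asserts blow-up on $[0,2]$ for
$$
P'=P^2-2e\Pi^2,\qquad\Pi'=P\Pi,\qquad P(2)=\Pi(2)=1.
$$
This system does not blow up. Going backward from $s=2$, one finds in turn $P\ge0$, $0<\Pi\le1$ and $P\le1+4e$.
\end{remark}

The second theorem shows that \eqref{int} is the exact condition when $B$, $D_j$ and $G_2$ are constant.

\begin{theorem}\label{th2}
Fix $T>0$ and constant matrices $B,D_1,\dots,D_d$ and $G_2$. The following are equivalent.

{\rm(a)} Problem (TI-FBSLQ) has a closed-loop equilibrium strategy for every choice of the remaining data that satisfies Assumption \ref{H2}.

{\rm(b)} The conclusions of Theorem \ref{th1} hold, with some $\delta>0$, for every such choice.

{\rm(c)} $G_2\ge0$ or $\kappa<\infty$.

\noindent If {\rm(c)} fails, then {\rm(a)} fails for data in which $A$ is smooth, everything else is constant, $R=I$, and $N$ is a positive multiple of $I$. For $d=1$, one has $\kappa<\infty$ if and only if $B=\lambda D_1$ for some $\lambda\in\R$.
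\end{theorem}

The scalar theorem of \cite{LM} puts no condition on $B$. The next corollary identifies the nondegeneracy that has this effect in general.

\begin{corollary}\label{cor2}
Let $D_1,\dots,D_d$ and $G_2$ be constant, with $G_2^-\ne0$. Statement {\rm(a)} holds for every constant $B$ if and only if
\begin{equation}\label{nonsing}
\sum_j\ip p{D_jv}^2>0\qquad\text{for all }p\ne0,\ v\ne0.
\end{equation}
For $d=1$ this means $n=k=1$ and $D_1\ne0$. Matrices satisfying \eqref{nonsing} exist whenever $d\ge n+k-1$.
\end{corollary}

Two examples concern the hypotheses on time-dependent data. In both, $T=m=k=d=1$, and all data that are not mentioned vanish.

\begin{example}[The exponent $2$ in \eqref{int} cannot be lowered]\label{ex1}
Let $n=1$ and $\frac12<\alpha<1$. Let $\varphi\in C([0,1])$ solve $-\varphi'=t^{2\alpha-2}\varphi+1$, $\varphi(1)=0$. Take
$$
B=H=R=1,\qquad D_1(t)=t^\alpha,\qquad G_2(t)=-t-(1+t^{2\alpha-1})\varphi(t).
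$$
Assumption \ref{H2} holds, and $\kappa(t)=t^{-\alpha}$ belongs to $L^q(0,1)$ for all $q<1/\alpha$. There is no closed-loop equilibrium strategy.
\end{example}

\begin{example}[Continuity of the weights cannot be dropped]\label{ex2}
Let $n=2$ and $r(z)=135-256z+125z^2$, so that $4\le r\le135$ on $[0,1]$. Take
$$
B(s)=(\cos\log s,\ \sin\log s)^\top,\qquad R(s,t)=r(t/s)\quad(s>0),\qquad R(0,0)=4,
$$
$$
\ip{G_1(t)x}{x}=4\int_0^\infty r(te^{-\sigma})e^{-3\sigma}\big((1-\sigma)x_1+\sigma x_2\big)^2d\sigma.
$$
Assumption \ref{H2} and \eqref{int} hold. On $\{0\le t\le s\le1\}$ the weights are bounded, and they are continuous except at $(0,0)$. There is no closed-loop equilibrium strategy.
\end{example}

The treatment of a time-inconsistent problem as a game between successive selves goes back to Strotz \cite{Strotz}. For forward linear quadratic problems, Hu, Jin and Zhou \cite{HJZ} studied open-loop equilibria. For a scalar state, they too used either nondegeneracy of the noise or a relation between the drift and noise coefficients. Yong \cite{Yong} constructed closed-loop equilibria for monotone weights, and Ma and Wang \cite{MW} gave a direct proof of the solvability of his Riccati equation. In the time-consistent case, Sun, Li and Yong \cite{SLY} showed that uniform convexity can replace sign conditions, which is the model for \eqref{coer}. Recent work treats infinite horizons with positive definite costs \cite{CLW}, and equilibrium HJB equations with smooth bounded data and uniform ellipticity \cite{HJB}.

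Wang, Yong and Zhou \cite{WYZ} showed that the forward-backward structure itself causes time-inconsistency. L\"u and Ma \cite{LM} characterized the equilibria of Problem (TI-FBSLQ) by \eqref{ere1}--\eqref{ere2}. The solvability results of \cite{LM,LMW} were described in Remark \ref{rm1}. We borrow from \cite{LMW} the idea of working with the value matrix $V$, which is estimated there by differentiating $V(t;t)$.

Relative to these works, three points are new.
\begin{enumerate}
\item Nonconvex costs are treated in all dimensions. Here $V$ need not control $P$ and $\Pi$, and the pointwise bound on the feedback formula used in \cite{LM} is not available. We estimate the control energy of the closed loop instead, in a norm that this energy defines.
\item The weights need only be continuous, so $V(t;t)$ may not be differentiable. Near the zeros of $\gamma$, we absorb the noise into the running cost of a deterministic problem. We then show that an equilibrium of a slightly time-inconsistent deterministic problem costs at most twice the optimum, with a smallness threshold that depends only on $n$.
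\item For constant $B$, $D_j$ and $G_2$, the condition is necessary. When it fails, we construct data for which the solution blows up.
\end{enumerate}

Section \ref{s2} proves Theorem \ref{th1}. Section \ref{s3} proves Theorem \ref{th2} and Corollary \ref{cor2}, and verifies the examples.

\section{Proof of Theorem \ref{th1}}\label{s2}

The letters $\cC$ and $c$ denote positive constants whose values may change. For $u\in\cU[s,T]$ write
$$
\|u\|^2=\E\int_s^T|u|^2dr,\qquad\|u\|_h^2=\E\int_s^{(s+h)\wedge T}|u|^2dr.
$$
The standard estimates for linear forward and backward equations \cite[Chapters 1 and 7]{YZ} give, for the solution of \eqref{state} from $(s,x)$,
\begin{equation}\label{std}
\E\Big[\sup_{[s,T]}|X|^2+\sup_{[s,T]}|Y|^2+\sum_j\int_s^T|Z_j|^2dr\Big]\le\cC\big(\E|x|^2+\|u\|^2\big),
\end{equation}
with $\cC$ independent of $s$, $x$ and $u$.

Let $\cU^s\subset\cU[s,T]$ consist of the controls adapted to the augmented filtration of $W(\cdot)-W(s)$. For $x\in\R^n$ and $u\in\cU^s$, the state is independent of $\cF_s$, and $Y(s)$ is a deterministic vector $y(s;x,u)$. For this state and any $t\in[0,T]$, put
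\begin{align*}
\cI(s,t;x,u)=\E\Big[&\int_s^T\Big(\ip{Q(r,t)X}{X}+\ip{R(r,t)u}{u}+\ip{M(r,t)Y}{Y}+\sum_j\ip{N(r,t)Z_j}{Z_j}\Big)dr\\
&+\ip{G_1(t)X(T)}{X(T)}\Big].
\end{align*}
Given $\Th\in L^2(s,T)$, let $u^{s,x}\in\cU^s$ be the control generated by $u=\Th X$ from $(s,x)$. It\^o's formula and \eqref{ere1} show that $Y=\Pi X$, $Z_j=\Pi C_{j,\Th}X$, and
\begin{equation}\label{rep}
\Pi(s)x=y(s;x,u^{s,x}),\qquad\ip{P(s;t)x}{x}=\cI(s,t;x,u^{s,x}).
\end{equation}

We begin with a version of the characterization in \cite{LM}. A proof is needed because our weights are not assumed to be Lipschitz.

\begin{proposition}\label{char}
Every closed-loop equilibrium strategy satisfies \eqref{ere2}. Conversely, every essentially bounded $\Th$ that satisfies \eqref{ere2} is a closed-loop equilibrium strategy.
\end{proposition}

\begin{proof}
By linearity and the independence of Brownian increments, $\cJ(t,x;u^\e)$ is a deterministic quadratic form evaluated at $(x,v)$. So we may take $x$ and $v$ deterministic. Put $\wt B=\Pi B+\wh B+\sum_j\wh D_j\Pi D_j$, and let
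$$
\eta'+\wh C\eta+\chi_{[t,t+\e)}\wt Bv=0,\qquad\eta(T)=0.
$$
Then $\eta=0$ on $[t+\e,T]$, $\sup|\eta|=O(\e)$, and $\eta(t)=\int_t^{t+\e}\wt Bv\,ds+O(\e^2)$. The state under $u^\e$ satisfies $Y=\Pi X+\eta$ and $Z_j=\Pi(C_jX+D_ju^\e)$, because these processes solve the backward equation. It\^o's formula for $\ip{P(s;t)X}{X}$ now gives
\begin{align*}
2\cJ(t,x;u^\e)-2\cJ(t,x;u^0)=\E\int_t^{t+\e}\Big[&\ip{\cR(s;t)v}{v}+2\big\langle v,\big(\cR(s;t)\Th+\cS(s;t)-\wt B^\top G_2(t)\Pi\big)X\big\rangle\\
&+\ip{M(s,t)\eta}{2\Pi X+\eta}\Big]ds+\ip{G_2(t)\eta(t)}{2\Pi(t)x+\eta(t)}.
\end{align*}
The weights, $P$ and $\Pi$ are continuous, and $\sup_{[t,t+\e]}|\E X-x|\to0$ as $\e\to0$. Hence the right side equals
$$
\int_t^{t+\e}\Big[\ip{\cR(s;s)v}{v}+2\big\langle v,(\cR(s;s)\Th(s)+\cS(s;s))x\big\rangle\Big]ds+o(1)\int_t^{t+\e}(1+|\Th|)ds.
$$
If $\Th$ is bounded and satisfies \eqref{ere2}, the inequality in Definition \ref{def} follows at every $t$. If $\Th$ is an equilibrium strategy, take a common Lebesgue point $t$ of $|\Th|$ and the two matrix functions in the first integral. The bracket at $s=t$ is then nonnegative for all $x$ and $v$, which is \eqref{ere2}.
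\end{proof}

The next lemma is a Legendre condition. It holds for every $\gamma$, because the test controls in its proof have a negligible effect on $Y(t)$. Put
$$
\cN(t;x,u)=\cI(t,t;x,u)+\ip{N(t,t)y(t;x,u)}{y(t;x,u)}.
$$
By \eqref{std}, this is a quadratic form on $\R^n\times\cU^t$ that is bounded uniformly in $t$.

\begin{lemma}\label{leg}
Let Assumption \ref{H1}{\rm(i)} hold, and let $t\in(0,T)$ be a Lebesgue point of $D_1,\dots,D_d$. For all $v\in\R^k$ and $u_1,\dots,u_d\in\cU^t$,
$$
\ip{R(t,t)v}{v}+\sum_j\cN(t;D_j(t)v,u_j)\ge\delta\Big(|v|^2+\sum_j\|u_j\|_h^2\Big).
$$
\end{lemma}

\begin{proof}
Both sides are continuous in the $u_j$. Simple processes that vanish near $t$ and depend on finitely many increments $W(r')-W(r)$, with $t<r<r'$, are dense in $\cU^t$. We may therefore assume that, for some $\e_0>0$, each $u_j$ vanishes on $[t,t+\e_0)$ and restricts to an element of $\cU^{t+\e_0}$.

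For $0<\e<\e_0\wedge h$, set
$$
\xi_j=\e^{-1/2}\big(W_j(t+\e)-W_j(t)\big),\qquad u=\e^{-1/2}\chi_{[t,t+\e)}v+\sum_j\xi_ju_j.
$$
The $\xi_j$ are orthonormal and independent of $(u_1,\dots,u_d)$. Thus $\|u\|$ does not depend on $\e$, and $\|u\|_h^2=|v|^2+\sum_j\|u_j\|_h^2$. Let $(X,Y,Z)$ be the state from $(t,0)$ under $u$. By \eqref{std} and the choice of $t$,
$$
X(t+\e)=\sum_j\xi_jD_j(t)v+o(1)\quad\text{in }L^2(\Omega).
$$

Let $(X^j,Y^j,Z^j)$ be the state from $(t+\e,D_j(t)v)$ under $u_j$. It is independent of $\cF_{t+\e}$. In the norm of \eqref{std} on $[t+\e,T]$, it differs by $o(1)$ from the state from $(t,D_j(t)v)$ under $u_j$. In the same norm, $(X,Y,Z)$ differs by $o(1)$ from $\sum_j\xi_j(X^j,Y^j,Z^j)$. Consequently, the part of $2\cJ(t,0;u)$ due to $G_1$ and to the integral over $[t+\e,T]$ tends to $\sum_j\cI(t,t;D_j(t)v,u_j)$. Moreover,
$$
Y(t+\e)=\sum_j\xi_jy_j+o(1)\quad\text{in }L^2(\Omega),\qquad y_j:=y(t;D_j(t)v,u_j).
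$$

The integral of the drift of $Y$ over $[t,t+\e]$ is $O(\sqrt\e)$ in $L^2(\Omega)$. Hence
$$
Y(t)+\sum_j\int_t^{t+\e}(Z_j-\e^{-1/2}y_j)dW_j\to0\quad\text{in }L^2(\Omega).
$$
The summands are orthogonal, so $Y(t)\to0$ and $\E\int_t^{t+\e}|Z_j-\e^{-1/2}y_j|^2ds\to0$. The contribution of the integral over $[t,t+\e]$ to $2\cJ(t,0;u)$ therefore tends to $\ip{R(t,t)v}{v}+\sum_j\ip{N(t,t)y_j}{y_j}$. Letting $\e\to0$ in \eqref{coer} proves the lemma.
\end{proof}

By \eqref{rep}, $\cN(t;x,u^{t,x})=\ip{S(t;t)x}{x}$. Choosing $u_j=u^{t,D_j(t)v}$, we see that for \emph{every} $\Th\in L^2(a,T)$,
\begin{equation}\label{Rpos}
\cR(t;t)\ge\delta I\qquad\text{for a.e. }t\in(a,T).
\end{equation}
Call $\Th\in L^2(a,T)$ a \emph{solution on $[a,T]$} if \eqref{ere2} holds on that interval. For $a=T$ this condition is void.

\begin{lemma}\label{local}
Under Assumption \ref{H1}{\rm(i)}, there is at most one solution on $[a,T]$. If it exists, it is essentially bounded, and for $a>0$ it extends to a solution on $[a',T]$ for some $a'<a$.
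\end{lemma}

\begin{proof}
By \eqref{Rpos}, the solutions are the fixed points of the map $\mathfrak F(\Th)(s)=-\cR(s;s)^{-1}\cS(s;s)$, which sends $L^2$ into $L^\infty$. Suppose $|\Th_1|,|\Th_2|\le L$. Gronwall's inequality, applied in \eqref{ere1} first to $\Pi$ and then to $P(\cdot\,;t)$ uniformly in $t$, together with \eqref{Rpos}, gives
\begin{equation}\label{lip}
|\mathfrak F(\Th_1)(s)-\mathfrak F(\Th_2)(s)|\le\cC_L\int_s^T|\Th_1-\Th_2|dr\qquad\text{for a.e. }s.
\end{equation}
Uniqueness follows by another application of Gronwall's inequality.

Given a solution on $[a,T]$, put $L_0=1+|\Pi(a)|+\max_t|P(a;t)|$. Choose $L_1$ such that $|\cS(s;s)|\le\delta L_1$ whenever $|P(s;s)|,|\Pi(s)|\le L_0$. Consider the extensions of the given solution with $|\Th|\le L_1$ on $[a',a]$. If $a-a'$ is small, all of them have $|P|,|\Pi|\le L_0$ on $[a',a]$. So $\mathfrak F$ maps this closed subset of $L^\infty$ into itself. By \eqref{lip}, it is a contraction after $a-a'$ is reduced further.
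\end{proof}

We next prove two deterministic results. In both, $\bA\in L^\infty(a,b;\R^{n\times n})$, $\bB\in L^\infty(a,b;\R^{n\times k})$, $\Phi(s,t)$ is the transition matrix of $\bA$, and $\|\cdot\|$ is the $L^2$ norm or the induced operator norm. It is essential that the constants depend on $n$ only.

The first result is a time-varying relative of the comparison of peak and RMS gains by Boyd and Doyle \cite{BD}. Its proof combines the classical bounded real lemma with the idea of splitting a system into a cascade of first-order sections (cf.\ \cite{DV}).

\begin{lemma}\label{abs}
Let $F$ be a bounded measurable matrix function with $n$ columns. Put $K(s,t)=F(s)\Phi(s,t)\bB(t)$ and
$$
(\cT v)(s)=\int_a^sK(s,t)v(t)dt,\qquad(\cT_+f)(s)=\int_a^s|K(s,t)|f(t)dt.
$$
Then $\|\cT_+\|\le3^n\|\cT\|$.
\end{lemma}

\begin{proof}
Replacing $F$ by $F\Phi(\cdot,a)$ and $\bB$ by $\Phi(a,\cdot)\bB$, we may assume $\bA=0$. By scaling, it suffices to show that $\|\cT\|<1$ implies $\|\cT_+\|\le3^n$.

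\smallskip
{\bf Step 1.} We solve an auxiliary Riccati equation. Choose $\eta>0$ and $\theta\in(0,1)$ such that $\|\cT v\|^2+\eta|\int_a^b\bB v\,dt|^2\le\theta^2\|v\|^2$ for all $v$. Consider
$$
\Xi'+F^\top F+\Xi\bB\bB^\top\Xi=0,\qquad\Xi(b)=\eta I.
$$
On an interval of existence $[t,b]$ we have $\Xi\ge\eta I$. Along $x'=\bB v$ with $v=\bB^\top\Xi x$,
$$
\ip{\Xi(t)x(t)}{x(t)}=\eta|x(b)|^2+\int_t^b(|Fx|^2-|v|^2)ds\le(\cC|x(t)|+\theta\|v\|)^2-\|v\|^2\le\frac{\cC^2|x(t)|^2}{1-\theta^2}.
$$
Here $v$ is extended by zero to $[a,t)$, and $\cC$ is independent of $t$. Thus $\Xi$ exists on all of $[a,b]$.

\smallskip
{\bf Step 2.} We pass to triangular coordinates. Write $\Xi=L^\top L$ with $L$ lower triangular and with positive diagonal. This factor depends smoothly on $\Xi$, so it is Lipschitz in time. Put $\Gamma=L'L^{-1}$, $\phi=FL^{-1}$ and $\beta=L\bB$. Then $\Gamma$ is lower triangular, its transition matrix is $\Psi(s,t)=L(s)L(t)^{-1}$, and
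$$
K(s,t)=\phi(s)\Psi(s,t)\beta(t),\qquad-(\Gamma+\Gamma^\top)=\phi^\top\phi+\beta\beta^\top\ge0.
$$
Let $\alpha_i=(-2\Gamma_{ii})^{1/2}$. The second identity shows that $|\Gamma_{il}|\le\alpha_i\alpha_l$ for $l<i$. It also shows that the $i$th column of $\phi$ and the $i$th row of $\beta$ have norm at most $\alpha_i$.

\smallskip
{\bf Step 3.} We estimate one coordinate at a time. For $f\ge0$ in $L^2$, define
$$
z_i(s)=\int_a^s\sum_{l=1}^n|\Psi_{il}(s,t)|\alpha_l(t)f(t)dt,\qquad f_i=f+\sum_{l<i}\alpha_lz_l.
$$
Then $\cT_+f\le\sum_{i=1}^n\alpha_iz_i\le f_{n+1}$. Variation of constants in the $i$th row of $\partial_s\Psi=\Gamma\Psi$, followed by Fubini's theorem, gives
$$
z_i(s)\le\bar z_i(s):=\int_a^s\exp\Big(-\frac12\int_r^s\alpha_i^2\Big)\alpha_i(r)f_i(r)dr.
$$
Multiply $\bar z_i'=-\frac12\alpha_i^2\bar z_i+\alpha_if_i$ by $\bar z_i$ and integrate. This yields $\|\alpha_i\bar z_i\|\le2\|f_i\|$, and so $\|f_{i+1}\|\le3\|f_i\|$. Since $f_1=f$, the lemma follows.
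\end{proof}

\begin{proposition}\label{near}
Let $\e_n=1/(28\cdot9^n)$. For $s,t\in[a,b]$, let $q(s,t;x,v)$ be a quadratic form in $(x,v)\in\R^n\times\R^k$ whose coefficients are bounded and measurable in $s$. Let $\bV(s;t)$ be a symmetric matrix, absolutely continuous in $s$. Assume the following.

{\rm(1)} The form $q(s,b;\cdot,\cdot)$ is positive definite, uniformly for a.e. $s$, and $\bV(b;b)\ge0$. For a.e. $s$ and all $t,x,v$,
\begin{align*}
|q(s,t;x,v)-q(s,b;x,v)|&\le\e_nq(s,b;x,v),\\
|\ip{(\bV(b;t)-\bV(b;b))x}{x}|&\le\e_n\ip{\bV(b;b)x}{x}.
\end{align*}

{\rm(2)} For each $t$ and $x$, $\ip{\partial_s\bV(s;t)x}{x}+2\ip{\bV(s;t)x}{\bA x}+q(s,t;x,0)=0$ for a.e. $s$.

{\rm(3)} For a.e. $t$ and all $x$, the function $v\mapsto2\ip{\bV(t;t)x}{\bB(t)v}+q(t,t;x,v)$ is stationary at $v=0$.

\noindent Then every solution of $x'=\bA x+\bB v$ with $v\in L^2(a,b;\R^k)$ satisfies
$$
\ip{\bV(a;b)x(a)}{x(a)}\le2J,\qquad J:=\int_a^bq(s,b;x(s),v(s))ds+\ip{\bV(b;b)x(b)}{x(b)}.
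$$
\end{proposition}

\begin{proof}
{\bf Step 1.} We normalize the data. Write $q(s,b;x,v)=|F(s)x+F_0(s)v|^2$ with $F$ and $F_0$ bounded and measurable. A linear change of the variable $v$, bounded with bounded inverse, preserves (1)--(3) and gives $F_0^\top F_0=I$.

On $(b,b+1]$ put $\bA=0$, $\bB=0$, $v=0$ and $q(s,t;x,0)=\ip{\bV(b;t)x}{x}$, and let $F$ be constant with $F^\top F=\bV(b;b)$. By (2),
\begin{equation}\label{Vrep}
\ip{\bV(r;t)x}{x}=\int_r^{b+1}q(s,t;\Phi(s,r)x,0)ds,\qquad r,t\in[a,b].
\end{equation}
Define $K$, $\cT$ and $\cT_+$ as in Lemma \ref{abs}, on the interval $[a,b+1]$.

\smallskip
{\bf Step 2.} We estimate the cross term in $J$. Let $2e(s,t;x,v)$ be the part of $2\ip{\bV(s;t)x}{\bB(s)v}+q(s,t;x,v)$ that is bilinear in $x$ and $v$. Put $f(s)=|F(s)\Phi(s,a)x(a)|$, so that $\|f\|^2=\ip{\bV(a;b)x(a)}{x(a)}$. Differentiating $\ip{\bV(s;b)x(s)}{x(s)}$ gives
$$
J=\|f\|^2+\|v\|^2+2\int_a^be(t,b;x(t),v(t))dt.
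$$
By (3), $e(t,t;\cdot,\cdot)=0$ for a.e. $t$. If two quadratic forms satisfy $|q_1|\le\e_nq_2$, then the polar form of $q_1$ at $(z,z')$ is bounded by $\e_nq_2(z)^{1/2}q_2(z')^{1/2}$. We apply this to $e(t,b;x,v)-e(t,t;x,v)$, using (1) and \eqref{Vrep}, and obtain
$$
|e(t,b;x,v)|\le\e_n|v|\Big(|F(t)x|+\int_t^{b+1}|F(s)\Phi(s,t)x|\,|K(s,t)|ds\Big).
$$
Let $w=\cT_+|v|$. For $t\le s$,
$$
|F(s)\Phi(s,t)x(t)|=\Big|F(s)\Phi(s,a)x(a)+\int_a^tK(s,r)v(r)dr\Big|\le f(s)+w(s).
$$
By Fubini's theorem, $\int_a^b|e(t,b;x(t),v(t))|dt\le\e_n\int_a^{b+1}(f+w)(|v|+w)ds$. Therefore
\begin{equation}\label{cross}
\big|J-\|f\|^2-\|v\|^2\big|\le2\e_n(\|f\|+\|w\|)(\|v\|+\|w\|).
\end{equation}

\smallskip
{\bf Step 3.} We bound $\rho=\|\cT\|<\infty$ and conclude. Take $x(a)=0$ and $\|v\|=1$. Then $J=\|\cT v+F_0v\|^2\ge\frac12\|\cT v\|^2-1$, and Lemma \ref{abs} gives $\|w\|\le3^n\rho$. Taking the supremum over such $v$ in \eqref{cross}, we get
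$$
\tfrac12\rho^2\le2+2\e_n3^n\rho(1+3^n\rho)\le2+\e_n+3\e_n9^n\rho^2\le\tfrac94+\tfrac14\rho^2.
$$
Thus $\rho\le3$. For arbitrary $x(a)$ and $v$ we now have $\|w\|\le3^{n+1}\|v\|$. The right side of \eqref{cross} is then at most
$$
8\e_n3^n\|v\|\big(\|f\|+3^{n+1}\|v\|\big)\le4\e_n3^n\|f\|^2+28\e_n9^n\|v\|^2\le\tfrac12\|f\|^2+\|v\|^2.
$$
Hence $J\ge\frac12\|f\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $t_*$ be the infimum of the $a\in[0,T]$ for which a solution on $[a,T]$ exists. By Lemma \ref{local}, $t_*<T$, and these solutions define a function $\Th$ on $(t_*,T]$ that is bounded away from $t_*$. For $s>t_*$, define a symmetric matrix $\Lambda(s)$ and a norm $|\cdot|_s$ on $\R^n$ by
$$
|x|_s^2=\ip{\Lambda(s)x}{x}=|x|^2+\|u^{s,x}\|^2.
$$
We shall show that $\Lambda$ is bounded. The constants below may depend on the solution at a fixed time larger than $t_*$, but they are uniform as $s\downarrow t_*$. For $x\in\R^n$ and $u\in\R^k$ we abbreviate $\sigma_j=C_j(s)x+D_j(s)u$.

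\medskip
{\bf Step 1.} We compare $P$, $\Pi$ and $\cR$ with $\Lambda$.

Let $\omega$ be a common modulus of continuity of the weights. By \eqref{std} and \eqref{rep}, for $O=P$, $S$ or $V$ and all $t,t'\in[0,T]$,
\begin{equation}\label{upper}
\begin{gathered}
|\Pi(s)x|\le\cC|x|_s,\qquad|\ip{O(s;t)x}{x'}|\le\cC|x|_s|x'|_s,\\
|\ip{(O(s;t)-O(s;t'))x}{x}|\le\cC\omega(|t-t'|)|x|_s^2.
\end{gathered}
\end{equation}
Let $\tau_0=(t_*+h)\wedge T$ and $s\in(t_*,\tau_0)$. By the Markov property and the standard estimate for the forward equation on $[s,\tau_0]$,
$$
\|u^{s,x}\|^2=\E\int_s^{\tau_0}|u^{s,x}|^2dr+\E\ip{(\Lambda(\tau_0)-I)X(\tau_0)}{X(\tau_0)}\le\cC\big(|x|^2+\|u^{s,x}\|_h^2\big).
$$
It follows that
\begin{equation}\label{window}
\|u^{s,x}\|_h^2\ge c|x|_s^2-|x|^2.
\end{equation}

We claim that, for a.e. $s\in(t_*,\tau_0)$ and all $x,u$,
\begin{equation}\label{lower}
\ip{R(s,s)u}{u}+\sum_j\ip{S(s;s)\sigma_j}{\sigma_j}\ge c\Big(|u|^2+\sum_j|\sigma_j|_s^2\Big)-\cC|x|^2.
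\end{equation}
Take $u_j=u^{s,\sigma_j}$. Then $\ip{S(s;s)\sigma_j}{\sigma_j}=\cN(s;\sigma_j,u_j)$. Since $\cN$ is a bounded form, this differs from $\cN(s;D_ju,u_j)$ by at most $\cC|x|(|x|+|\sigma_j|_s)$. By Lemma \ref{leg} and \eqref{window}, for any $\theta\in(0,1]$ the left side of \eqref{lower} is at least
$$
\delta|u|^2+\delta\theta\sum_j\big(c|\sigma_j|_s^2-|\sigma_j|^2\big)-\cC|x|\sum_j\big(|x|+|\sigma_j|_s\big).
$$
Fix $\theta$ so small that $\theta\sum_j|\sigma_j|^2\le\frac12|u|^2+|x|^2$ for all $x,u$. Young's inequality then gives \eqref{lower}.

\medskip
{\bf Step 2.} We bound $\Lambda$ when $\gamma(t_*)>0$.

By Assumption \ref{H1}(ii), $\kappa\in L^2(t_*,\tau)$ for some $\tau\in(t_*,\tau_0)$. Apply \eqref{kappa} with $p$ running through the rows of $\Lambda(s)^{1/2}$, and add the inequalities. This gives
\begin{equation}\label{dom}
|Bu|_s^2\le\kappa(s)^2\sum_j|D_ju|_s^2.
\end{equation}
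Let $|x|=1$, $u=\Th(s)x$ and $\rho^2=|u|^2+\sum_j|D_ju|_s^2$. The case $x=0$ of \eqref{lower} says $\ip{\cR(s;s)u}{u}\ge c\rho^2$. By \eqref{ere2}, \eqref{upper} and \eqref{dom},
$$
c\rho^2\le-\ip{u}{\cS(s;s)x}\le\cC\Big(|Bu|_s|x|_s+\sum_j|D_ju|_s|C_jx|_s+\rho|x|_s\Big)\le\cC(1+\kappa)\rho\,|\Lambda|^{1/2}.
$$
Hence $\rho\le\cC(1+\kappa)|\Lambda|^{1/2}$. The matrix $\Lambda-I$ solves the Lyapunov equation of the closed loop with source $\Th^\top\Th$. Using \eqref{dom} once more, we obtain
\begin{align*}
-\ip{\Lambda'x}{x}&=2\ip{(\Lambda-I)x}{Ax+Bu}+\sum_j\ip{(\Lambda-I)\sigma_j}{\sigma_j}+|u|^2\\
&\le2|x|_s\big(|Ax|_s+\kappa\rho\big)+2\sum_j|C_jx|_s^2+2\rho^2\le\cC(1+\kappa^2)|\Lambda|.
\end{align*}
Therefore $|\Lambda(a)|\le|\Lambda(\tau)|+\cC\int_a^\tau(1+\kappa^2)|\Lambda|ds$ for $a\in(t_*,\tau)$. Gronwall's inequality shows that $\Lambda$ is bounded.

\medskip
{\bf Step 3.} We bound $\Lambda$ when $\gamma(t_*)=0$.

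Put $\mu_0=\mu+\delta$ and $\bV(s;t)=V(s;t)+\mu_0I$. Since $\ip{V(s;s)x}{x}=2\cJ(s,x;u^{s,x})$, the estimates \eqref{coer}, \eqref{upper} and \eqref{window} give $\bV(s;s)\ge(c-\cC\gamma(s))\Lambda(s)$. By continuity of $\gamma$, there is $\tau_1\in(t_*,\tau_0)$ such that
\begin{equation}\label{Vlow}
\bV(s;s)\ge c\Lambda(s),\qquad s\in(t_*,\tau_1].
\end{equation}
For $\lambda>0$, define the quadratic form
\begin{align*}
\ell(s,t;x,u)={}&\ip{R(s,t)u}{u}+\sum_j\ip{S(s;t)\sigma_j}{\sigma_j}+2\lambda\ip{\bV(s;t)x}{x}\\
&+\ip{Q(s,t)x}{x}+\ip{M(s,t)\Pi x}{\Pi x}-2\mu_0\ip{x}{Ax+Bu}\\
&+2\Big\langle G_2(t)\Pi x,\ \wh Ax+\wh Bu+\wh C\Pi x+\sum_j\wh D_j\Pi\sigma_j\Big\rangle,
\end{align*}
and let $[x,u]_s^2=|x|_s^2+|u|^2+\sum_j|\sigma_j|_s^2$. By \eqref{upper}, the last two lines of $\ell$ are bounded in absolute value by $\cC|x|_s[x,u]_s$, with $\cC$ independent of $\lambda$. In view of \eqref{lower} and \eqref{Vlow}, we can fix $\lambda$ so large that $\ell(s,s;x,u)\ge c[x,u]_s^2$ for a.e. $s\in(t_*,\tau_1]$. With this $\lambda$, \eqref{upper} also gives
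$$
|\ell(s,t;x,u)|\le\cC[x,u]_s^2,\qquad|\ell(s,t;x,u)-\ell(s,t';x,u)|\le\cC\omega(|t-t'|)[x,u]_s^2.
$$
Now fix $\tau\in(t_*,\tau_1]$ with $\omega(\tau-t_*)$ sufficiently small. Then, for a.e. $s\in(t_*,\tau]$ and all $t\in(t_*,\tau]$,
\begin{equation}\label{small}
\begin{aligned}
&\ell(s,\tau;x,u)\ge c[x,u]_s^2,&&|\ell(s,t;x,u)-\ell(s,\tau;x,u)|\le\e_n\ell(s,\tau;x,u),\\
&\bV(t;\tau)\ge c\Lambda(t),&&|\ip{(\bV(\tau;t)-\bV(\tau;\tau))x}{x}|\le\e_n\ip{\bV(\tau;\tau)x}{x}.
\end{aligned}
\end{equation}

For $a\in(t_*,\tau)$, we apply Proposition \ref{near} on $[a,\tau]$ with
$$
\bA=A_\Th-\lambda I,\qquad\bB=B,\qquad q(s,t;x,v)=\ell(s,t;x,\Th(s)x+v).
$$
Condition (1) follows from \eqref{small}, because $\Th$ and $\Lambda$ are bounded on $[a,\tau]$. For (2), differentiate $V=P+\Pi^\top G_2(t)\Pi$ in $s$ and use \eqref{ere1}; the terms containing $\lambda$ and $\mu_0$ cancel. For (3), note that
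$$
2\ip{\bV(t;t)x}{Bu}+\ell(t,t;x,u)=\ip{\cR(t;t)u}{u}+2\ip{u}{\cS(t;t)x}+\ell(t,t;x,0),
$$
which is stationary at $u=\Th(t)x$ by \eqref{ere2}.

Let $x(\cdot)$ solve $x'=(A-\lambda I)x$ with $|x(a)|=1$, and put $v=-\Th x$. Then $x'=\bA x+\bB v$, $|x(s)|\le\cC$, and
$$
q(s,\tau;x(s),v(s))=\ell(s,\tau;x(s),0)\le\cC|\Lambda(s)|.
$$
Proposition \ref{near}, \eqref{upper} and \eqref{small} yield
$$
|\Lambda(a)|\le\cC|\Lambda(\tau)|+\cC\int_a^\tau|\Lambda(s)|ds,
$$
with $\cC$ independent of $a$. Again Gronwall's inequality shows that $\Lambda$ is bounded.

\medskip
{\bf Step 4.} We complete the proof.

By \eqref{upper}, $P$ and $\Pi$ are bounded for $s\in(t_*,T]$. By \eqref{ere2} and \eqref{Rpos}, so is $\Th$. Thus $\Th$ is a solution on $[t_*,T]$. Lemma \ref{local} forces $t_*=0$ and gives uniqueness. Proposition \ref{char} shows that $\Th$ is a closed-loop equilibrium strategy and that there is no other.
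\end{proof}

\section{Proof of Theorem \ref{th2}}\label{s3}

All our nonexistence statements rest on the following observation.

\begin{proposition}\label{non}
Let Assumption \ref{H2} hold and let $t_0\in[0,T)$. Suppose that $\Th_0$ is a solution on $[a,T]$ for every $a\in(t_0,T)$, and that $\Th_0\notin L^2(t_0,T)$. Then there is no closed-loop equilibrium strategy. Continuity of the weights is needed here only for $s,t>0$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{char} and Lemma \ref{local} to the problem on $[a,T]$, where \eqref{coer} holds by Assumption \ref{H2}. An equilibrium strategy would coincide with $\Th_0$ on each such interval, so it could not be square integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Corollary \ref{cor1} shows that (c) implies (b), and (b) implies (a). In Steps 1--3 we suppose that (c) fails. Thus $\kappa=\infty$, and $G_2\zeta=-g\zeta$ for some unit vector $\zeta$ and some $g>0$.

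\medskip
{\bf Step 1.} We find a curve along which the drift dominates the noise.

We use the curve selection lemma \cite[Lemma 3.1]{Milnor}: if a set $\mathcal Z$ is defined by finitely many polynomial equations and strict polynomial inequalities, and $z_0$ lies in its closure, then there is a real analytic curve $z$ on some $[0,\e)$ with $z(0)=z_0$ and $z(t)\in\mathcal Z$ for $t>0$. Take
$$
\mathcal Z=\Big\{(p,v,r):\ |p|^2=|v|^2=1,\ r>0,\ \sum_j\ip p{D_jv}^2<r^2\ip p{Bv}^2\Big\}.
$$
Since $\kappa=\infty$, every $r>0$ occurs in $\mathcal Z$. By compactness, the closure of $\mathcal Z$ contains a point with $r=0$. After a linear change of time, we obtain an analytic curve $(p,v,r)$ on $[0,T]$ with $r(0)=0$ that lies in $\mathcal Z$ for $t>0$.

The analytic function $b(t)=\ip{p(t)}{Bv(t)}$ has no zero in $(0,T]$. Put $\Sigma(t)=\sum_jD_j^\top p(t)p(t)^\top D_j$. There are $c_0,c_1>0$ and an integer $\nu\ge0$ such that
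\begin{equation}\label{curve}
|b(t)|\ge c_0t^\nu,\qquad\ip{\Sigma(t)v(t)}{v(t)}\le c_1^2t^2b(t)^2,\qquad0<t\le T.
\end{equation}

\medskip
{\bf Step 2.} We choose data for which the Riccati equation reduces to two scalar equations.

Let $\beta=\frac32c_1^2(\nu+1)^2$, and choose $\eta>0$ with $c_0^2c_1^2T^{2\nu+2}g\eta^2>1$. Set
$$
A=-p\,(p')^\top,\qquad\wh C=\beta I,\qquad H=\eta\,\zeta\,p(T)^\top,\qquad R=I,\qquad N=gI.
$$
Let $C_j$, $\wh A$, $\wh B$, $\wh D_j$, $Q$, $M$ and $G_1$ vanish. Assumption \ref{H2} holds. Since $|p|=1$, we have $p'+A^\top p=0$.

In the region $\varrho+w>0$, consider
\begin{equation}\label{scalar}
-w'=2(fU+\beta)w,\qquad-\varrho'=2fU\varrho+fU^2,\qquad w(T)=g\eta^2,\quad\varrho(T)=0,
\end{equation}
where
$$
U=w-\varrho,\qquad f=\big\langle(I+(\varrho+w)\Sigma)^{-1}B^\top p,\ B^\top p\big\rangle\ge0.
$$
Let $(t_0,T]$ be the maximal interval of existence within $(0,T]$. Variation of constants gives $w>0$ and $\varrho\ge0$ there. Define
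$$
P(s;t)=\varrho\,pp^\top,\qquad\Pi=\sqrt{w/g}\;\zeta p^\top,\qquad\Th_0=U(I+(\varrho+w)\Sigma)^{-1}B^\top pp^\top,
$$
with the right sides evaluated at $s$. Then $S=(\varrho+w)pp^\top$ and $V=-Upp^\top$. Hence $\cR=I+(\varrho+w)\Sigma$ and $\cS=-UB^\top pp^\top$, so \eqref{ere2} holds. Moreover,
$$
p^\top B\Th_0=fUp^\top,\qquad\Th_0^\top\cR\Th_0=fU^2pp^\top.
$$
With these identities and $p'+A^\top p=0$, the system \eqref{ere1} reduces to \eqref{scalar}. Thus $\Th_0$ is a solution on $[a,T]$ for every $a>t_0$.

\medskip
{\bf Step 3.} We show that $(w,\varrho)$ is unbounded on $(t_0,T]$.

Subtracting the equations in \eqref{scalar} gives
\begin{equation}\label{U}
-U'=fU^2+2\beta w\ge2\sqrt{2\beta fw}\;|U|.
\end{equation}
In particular $w\ge U\ge g\eta^2$, so the solution stays away from the line $\varrho+w=0$. If $t_0>0$, it is therefore unbounded by maximality.

Suppose $t_0=0$. Since $\varrho\le w$, the Cauchy--Schwarz inequality gives $b^2\le f\,(1+2w\ip{\Sigma v}{v})$. By \eqref{curve},
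$$
\frac1{fw}\le\frac1{c_0^2t^{2\nu}U}+2c_1^2t^2.
$$
Put $\psi(t)=c_0^2c_1^2t^{2\nu+2}U(t)$. Wherever $\psi\ge1$, we have $fw\ge1/(3c_1^2t^2)$. Then \eqref{U} and the choice of $\beta$ give $-U'\ge(2\nu+2)U/t$, that is, $\psi'\le0$. Since $\psi(T)>1$, it follows that $\psi>1$ on $(0,T]$. Hence $U(t)\to\infty$ as $t\downarrow0$.

In both cases $(P,\Pi)$ is unbounded. By \eqref{ere1}, this forces $\Th_0\notin L^2(t_0,T)$. Proposition \ref{non} shows that (a) fails, for data of the form stated in the theorem.

\medskip
{\bf Step 4.} We prove the assertion about $d=1$.

If $B=\lambda D_1$, then $\kappa\le|\lambda|$. Conversely, let $\kappa<\infty$. Every $p$ orthogonal to $D_1v$ is orthogonal to $Bv$, so $Bv\in\R D_1v$ for all $v$. The rule $D_1v\mapsto Bv$ thus defines a linear map on the range of $D_1$ for which every nonzero vector is an eigenvector. Such a map is a scalar, so $B=\lambda D_1$.
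\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
If \eqref{nonsing} holds, compactness of the unit spheres gives $\kappa<\infty$ for every $B$. If it fails at $(p,v)$, then $B=pv^\top$ has $\kappa=\infty$. Theorem \ref{th2} now gives the equivalence.

Let $d=1$. If $n\ge2$, a nonzero $p$ can be chosen orthogonal to $D_1v$. If $k\ge2$, a nonzero $v$ can be chosen orthogonal to $D_1^\top p$. So \eqref{nonsing} holds exactly when $n=k=1$ and $D_1\ne0$.

For $d\ge n+k-1$, define $\ip p{D_jv}=\sum_{i+l=j+1}p_iv_l$. These numbers are the coefficients of the product of the polynomials $\sum_ip_iz^{i-1}$ and $\sum_lv_lz^{l-1}$, so \eqref{nonsing} holds.
\end{proof}

\begin{proof}[Verification of Example \ref{ex1}]
Take $\Th_0(s)=\Pi(s)=1/s$ and $P(s;t)=\varphi(s)/s^2$. Then $\Pi'+\Pi\Th_0=0$, and
$$
\partial_sP+2\Th_0P+(1+D_1^2P)\Th_0^2=s^{-2}\big(\varphi'+s^{2\alpha-2}\varphi+1\big)=0.
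$$
The terminal conditions hold, so \eqref{ere1} is satisfied. Also $\cR\ge1$, and
$$
\cR(t;t)\Th_0(t)+\cS(t;t)=t^{-2}\big(t+t^{2\alpha-1}\varphi+\varphi+G_2\big)=0.
$$
Since $\Th_0\notin L^2(0,1)$, Proposition \ref{non} applies.
\end{proof}

\begin{proof}[Verification of Example \ref{ex2}]
Here $\Pi=0$. Take $\Th_0(s)=-2B(s)^\top/s$, and let $X$ solve $X'=B\Th_0X$ on $[t,\infty)$ with $X(t)=x$. Put $B^\perp(s)=(-\sin\log s,\cos\log s)^\top$. In the variable $\sigma=\log(s/t)$, the coordinates $z_1=\ip BX$ and $z_2=\ip{B^\perp}X$ satisfy
$$
\frac{dz_1}{d\sigma}=-2z_1+z_2,\qquad\frac{dz_2}{d\sigma}=-z_1.
$$
Hence $z_1=e^{-\sigma}((1-\sigma)\xi_1+\sigma\xi_2)$, where $\xi_1=\ip{B(t)}x$ and $\xi_2=\ip{B^\perp(t)}x$. The definition of $G_1$ then says that $\ip{G_1(t)X(1)}{X(1)}=\int_1^\infty R(s,t)|\Th_0X|^2ds$. By \eqref{rep},
$$
\ip{P(t;t)x}{x}=\int_t^\infty R(s,t)|\Th_0X|^2ds=\frac4t\int_0^\infty r(e^{-\sigma})e^{-3\sigma}\big((1-\sigma)\xi_1+\sigma\xi_2\big)^2d\sigma.
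$$
Integrating the three terms of $r$ separately, we find
\begin{align*}
\int_0^\infty r(e^{-\sigma})e^{-3\sigma}(1-\sigma)^2d\sigma&=25-40+17=2,\\
\int_0^\infty r(e^{-\sigma})e^{-3\sigma}\sigma(1-\sigma)d\sigma&=5-8+3=0.
\end{align*}
Therefore $B(t)^\top P(t;t)=8B(t)^\top/t=-R(t,t)\Th_0(t)$, which is \eqref{ere2} on $(0,1]$. Since $|\Th_0(t)|=2/t$ is not square integrable, Proposition \ref{non} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} S. Boyd and J. Doyle, Comparison of peak and RMS gains for discrete-time systems, \emph{Systems Control Lett.} 9 (1987), 1--6.

\bibitem{CLW} Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, arXiv:2612.38251.

\bibitem{DV} P. Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and Computations}, Kluwer, 1998.

\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012), 1548--1572.

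\bibitem{LM} Q. L\"u and B. Ma, Time-inconsistent linear quadratic optimal control problem for forward-backward stochastic differential equations, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), Paper No. 76. Theorem numbers refer to arXiv:2312.08713.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Forward-backward stochastic linear-quadratic optimal controls: equilibrium strategies and non-symmetric Riccati equations, arXiv:2504.14288 (April 2025).

\bibitem{HJB} Q. L\"u, B. Ma and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

\bibitem{MW} B. Ma and H. Wang, Solvability of equilibrium Riccati equations: a direct approach, arXiv:2410.06090.

\bibitem{Milnor} J. Milnor, \emph{Singular Points of Complex Hypersurfaces}, Princeton University Press, 1968.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econom. Stud.} 23 (1955), 165--180.

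\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control Optim.} 54 (2016), 2274--2308.

\bibitem{WYZ} H. Wang, J. Yong and C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions, \emph{J. Math. Pures Appl.} 190 (2024), 103603.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions, \emph{Trans. Amer. Math. Soc.} 369 (2017), 5467--5523.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}
\end{document}
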